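# On the Stencil Size of Smooth High-Order Discretizations for FFT-Based Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Silverman's FFT algorithm for kernel density estimation ([15]) begins by distributing each observation over a few nearby grid points. Natarajan ([13]) improved its accuracy by taking the weights from Lagrange finite elements. These weights are not differentiable functions of the data, although derivatives are needed in applications such as projection pursuit. We determine the cost of differentiability at high order.

In $d$ dimensions, local weights that reproduce polynomials of degree $p$ need $D=\binom{p+d}{d}$ grid points per observation, and Lagrange elements use that many. We prove that for $C^r$ weights, with $r\ge1$ and $p\ge c_d(r+1)$, the least number is exactly $D+1$. Here $c_d$ depends only on $d$, and the weights may have either sign. The asymptotic error constant can be kept arbitrarily close to that of the Lagrange element. Some restriction on $p$ is necessary for $d\ge2$, since $p\le r$ forces at least $D+d$ points.

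We also show that for $d,p\ge2$ there are no $C^{p-1}$ weights with $D$ points, even if polynomials need only be reproduced up to a bias that a frequency multiplier removes. In this class the seven-point Zwart–Powell element is minimal.

## 1 Introduction

Kernel density estimates are commonly computed by binning the data and applying the FFT, following Silverman ([15]) and Jones and Lotwick ([10]). Let $X_1,\dots,X_N\in\mathbb R^d$ be i.i.d. with density $g$, let $K$ be the standard Gaussian kernel, and let

$$g_N(y)=\frac1{Nh^d}\sum_{i=1}^N K\Big(\frac{y-X_i}{h}\Big).\tag{1}$$

The Fourier transform of $g_N$ is $\widetilde K(hs)\gamma_N(s)$, where $\gamma_N$ is the empirical characteristic function. On the grid $\delta\mathbb Z^d$, the algorithm replaces $\gamma_N$ by

$$\gamma_N^*(s)=\beta(\delta s)\sum_{k\in\mathbb Z^d}\xi_k e^{i\delta s\cdot k},\qquad \xi_k=\frac1N\sum_{i=1}^N\phi_k(X_i/\delta),\tag{2}$$

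where the $\phi_k$ are local basis functions and $\beta$ adjusts for bias. We write $g_N^*$ for the resulting estimate. The largest number of grid points that one observation updates is called the *stencil size*.

Natarajan ([13]) analyzed (2) for univariate elements of degree $p=0,1,2$. He found an integrated mean square discretization error (I.M.S.D.E.) proportional to $\delta^{2p+2}/N$, with constants $1/12$, $1/720$ and $2/945$, and he proposed extensions to higher degrees and dimensions. His motivation was projection pursuit, where an optimizer needs the gradient and Hessian of a functional of $g_N^*$ as the data move. Raising the degree of a Lagrange element does not remove its kinks, however. We therefore ask how many grid points are needed if the $\phi_k$ are to be $C^r$.

Lagrange elements on simplices have stencil size $D=\binom{p+d}{d}$. The smooth alternatives known to us either have much larger stencils or are not of the form (2).

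- Tensor-product B-splines use $(p+1)^d$ points, which is about $d!\,D$ for large $p$.
- Box splines ([3]) can do better. For $p=2n-1$, the survey of Kim and Peters ([11]) lists $C^{p-1}$ families with $3n^2$ points in the plane and $4n^3$ points in space, or about $3D/2$ and $3D$.
- The $C^r$ elements of Hu, Lin and Wu ([8]) exist for $p\ge2^dr+1$ and have $D$ degrees of freedom per simplex. These include derivatives, whereas (2) uses only point values.

Other related work includes the accuracy analyses of binned estimates in [6] and [7], the univariate generators of minimal support in [2], and the smooth low-order kernels with reduced stencils in [12].

Our main result (Theorem 3.3) concerns local weights, of either sign, that reproduce polynomials of degree $p$. For $r\ge1$ and $p\ge c_d(r+1)$, one extra grid point is necessary and sufficient for $C^r$ smoothness. This is elementary for $d=1$. It is less expected for $d\ge2$, because any decomposition of space into cells of bounded size has points where $d+1$ cells meet. That obstruction does force $d$ extra points when $p\le r$ (Lemma 3.4).

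To avoid it, we place the nodes so that neighboring Lagrange interpolants already agree to order $r$ wherever more than two cells meet. Blending is then needed only between two cells at a time, and it can be done by exchanging one node at a time.

The placement combines Radon's method of filling hyperplanes successively ([14]) with the intersection lattices of Chung and Yao ([4]). The new ingredient is a partial order on the hyperplanes, which makes these two methods compatible throughout an infinite mesh. The cutoff functions are of Whitney's type ([16]), and their use resembles that of the singular $C^1$ elements described in [5].

## 2 Discretization and Construction Details

We work in grid units $x=X/\delta$. Let $\Pi_p$ be the real polynomials of total degree at most $p$, so that $\dim\Pi_p=D$.

A *rule* is a uniformly bounded family $\phi=(\phi_k)_{k\in\mathbb Z^d}$ of real Borel functions such that, for some radius $R$, $\phi_k(x)=0$ whenever $|x-k|>R$. It is *periodic* if, for some positive integer $L$, $\phi_{k+Lm}(x+Lm)=\phi_k(x)$ for all $m\in\mathbb Z^d$. It has *degree $p$* if

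$$\sum_k\phi_k(x)q(k)=q(x)\qquad\text{for all }q\in\Pi_p,\ x\in\mathbb R^d.\tag{3}$$

Its stencil at $x$ is $\{k:\phi_k(x)\ne0\}$.

A finite set is *$n$-independent* if arbitrary data on it can be interpolated from $\Pi_n$. A subset of an affine subspace $\Lambda$ is *$n$-unisolvent on $\Lambda$* if, in addition, the interpolant is unique on $\Lambda$. The word *unisolvent* alone refers to $n=p$ and $\Lambda=\mathbb R^d$.

For a unisolvent set $B$, let $\ell^B=(\ell^B_k)_k$ be its Lagrange polynomials, with $\ell^B_k=0$ for $k\notin B$. A *finite element rule* is a periodic rule of degree $p$ that equals some $\ell^B$ in the interior of each cell of a periodic triangulation. The three rules of [13] are examples, as are the Lagrange elements on a dilated Kuhn triangulation of the grid.

Any two unisolvent sets $B,B'$ can be blended at the cost of one point. The Steinitz exchange lemma gives unisolvent sets $B=B_0,\dots,B_n=B'$ with $B\cap B'\subset B_i\subset B\cup B'$, in which consecutive sets differ by one exchange. Take a smooth nonnegative partition of unity $\omega_0,\dots,\omega_n$ on $[0,1]$ in which only consecutive functions overlap, with $\omega_0=1$ near $0$ and $\omega_n=1$ near $1$. Then

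$$\ell^{B,B'}(x,t)=\sum_{i=0}^n\omega_i(t)\,\ell^{B_i}(x)\tag{4}$$

satisfies (3) and has at most $D+1$ nonzero components.

### The hyperplanes

Let $d\ge2$ and fix $r$. Start from the Kuhn triangulation, which has vertex set $\mathbb Z^d$ and divides every unit cube in the same way into $d!$ simplices. Call its $(d-2)$-dimensional faces *ridges*. Number the finitely many classes of ridges modulo $2\mathbb Z^d$, and let $c(F)$ be the number of the class of $F$. Distinct ridges in one class are disjoint.

Give each ridge $F$ the $r+1$ *labels* $(F,0),\dots,(F,r)$. Declare $(F,j)<(F',j')$ when $F$ meets $F'$ and $(c(F),j)$ precedes $(c(F'),j')$ lexicographically, and take the transitive closure. This partial order has two properties.

- Labels whose ridges meet are comparable. The members of an antichain therefore have pairwise disjoint ridges.
- The ridges of comparable labels lie within a distance that depends only on $d$, because each change of ridge along a chain of generating relations increases $c(F)$.

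For a $d$-simplex $\sigma$, let $\mathcal H_\sigma$ consist of the labels whose ridges meet $\sigma$, together with all labels below them. Two labels are *adjacent* if they lie in a common $\mathcal H_\sigma$. A label is adjacent to a set if it is adjacent to some member of the set. Each label is adjacent to itself, and if $H$ is adjacent to a set, then so is every $H'<H$.

By the second property, each label is adjacent to at most $n_d(r+1)$ labels, where $n_d$ depends only on $d$. We put

$$c_d=(d-1)\,n_d.\tag{5}$$

In the plane the ridges are vertices, each with six neighbors, so we may take $c_2=7$.

A set $A$ of labels is *admissible* if it is an antichain, is connected under adjacency, and has $1\le|A|\le d$.

**Lemma 2.1** *For some even $L$, there is an arbitrarily small $L$-periodic perturbation of the vertices, and an $L$-periodic assignment of an affine function $H(x)$ with rational coefficients to each label $H$, such that the following hold.*

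1. *Each $H(x)$ vanishes on the perturbed ridge of $H$.*
2. *For admissible $A$, the functions in $A$ and the constant $1$ are linearly independent.*
3. *For admissible $A$ and any $H\notin A$ adjacent to $A$, the functions in $A\cup\{H\}$ are linearly independent.*

*Proof.* Choose $L$ so large that the vertices involved in any one of these conditions are distinct modulo $L$. Introduce a position $b_v$ for each vertex $v$ and an additional point $b_H$ for each label $H$, equivariantly under $L\mathbb Z^d$. Define $H(x)$ as the determinant with rows $(1,x)$, $(1,b_H)$ and $(1,b_v)$, where $v$ runs in lexicographic order over the $d-1$ vertices of the ridge of $H$. This gives property 1.

Modulo translations, properties 2 and 3 are finitely many conditions. Each says that a polynomial in the parameters, namely a sum of squared minors, is nonzero. It suffices to satisfy each condition separately for some real parameter values, since all of them then hold on a dense set of rational parameters.

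To do this, assign to the at most $d+1$ labels in the condition the hyperplanes of distinct facets of one fixed simplex. Because $A$ is an antichain, each vertex belongs to the ridges of at most two of these labels. It must therefore be placed in a prescribed affine subspace of dimension at least $d-2$.

Place the vertices one at a time. The previously placed vertices of a ridge containing the new vertex span a subspace of dimension at most $d-3$. Hence the vertices of every ridge can be kept affinely independent. Finally, put $b_H$ in its hyperplane but outside the affine hull of its ridge. The functions in question are now nonzero multiples of distinct barycentric coordinates of the fixed simplex, and the condition holds. ∎

A small periodic perturbation of the vertices extends to a piecewise linear homeomorphism of $\mathbb R^d$, so it again gives a triangulation. From now on, simplices and ridges refer to this triangulation.

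### The nodes

The next lemma is the main step of the construction.

**Lemma 2.2** *Let $d\ge2$ and $p\ge c_d(r+1)$. There are $L$-periodic assignments of a finite set $Y_F\subset\mathbb Q^d$ to each ridge, and of a unisolvent set $B_\sigma\subset\mathbb Q^d$ to each $d$-simplex, such that the following hold.*

1. *If $q\in\Pi_p$ vanishes on $Y_F$, then all its derivatives of order at most $r$ vanish on $F$.*
2. *$Y_F\subset B_\sigma$ whenever $F$ meets $\sigma$.*

*Proof.* For admissible $A$, we use the following notation.

- $\Lambda_A$ is the common zero set of $A$. It is a rational affine subspace of dimension $d-|A|$.
- $P_A$ is the set of labels strictly below some member of $A$, and $p_A=p-|P_A|$.
- $E_A$ is the set of labels outside $A$ that are adjacent to $A$ and incomparable with all its members.

We write $A+H$ for $A\cup\{H\}$. Call $(A,E)$ a *stage* if either $A$ is admissible with $|A|<d$ and $E=E_A$, or $A=\emptyset$ and $E=\mathcal H_\sigma$ for some $\sigma$. In the second case put $\Lambda_A=\mathbb R^d$, $P_A=\emptyset$ and $p_A=p$.

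For every stage and every $H\in E$, the set $A+H$ is admissible, all members of $E$ are adjacent to it, and

$$P_{A+H}\setminus P_A\subset E,\qquad |E|\le p_A.\tag{6}$$

The inclusion is clear for $A=\emptyset$. Otherwise, a label $H'<H$ is adjacent to $A$. It cannot be equal to or above a member of $A$, so it lies in $P_A\cup E_A$. The inequality follows from (5), since $P_A$ and $E$ are disjoint and have at most $(d-1)n_d(r+1)$ members together. Every admissible set has the form $A+H$ for some stage, so (6) also shows that all the degrees $p_A$ are nonnegative.

We construct finite sets $M_A\subset\Lambda_A\cap\mathbb Q^d$ for admissible $A$, by descending induction on $|A|$, with the following properties.

- **(a)** $M_A$ is $p_A$-unisolvent on $\Lambda_A$.
- **(b)** If $|A|<d$ and $H\in E_A$, then $M_{A+H}\subset M_A$.
- **(c)** If $y\in M_A$, $H\notin A$ is adjacent to $A$, and $H(y)=0$, then $|A|<d$, $H\in E_A$ and $y\in M_{A+H}$.

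For $|A|=d$, let $M_A$ be the single point $\Lambda_A$. Property (c) is then vacuous, by part 3 of Lemma 2.1.

Now let $(A,E)$ be a stage, and suppose that (a)–(c) hold for all admissible sets with more than $|A|$ members. We prove two claims.

**Claim I.** *Let $E'\subset E$ be closed downwards within $E$. If $q\in\Pi_{p_A}$ vanishes on $M_{A+H}$ for all $H\in E'$, then $q$ is divisible on $\Lambda_A$ by $\prod_{H\in E'}H$.*

By Lemma 2.1, the restrictions of the members of $E$ to $\Lambda_A$ are nonconstant and pairwise nonproportional. It is therefore enough to show that each $H\in E'$ divides $q$. We use induction along the partial order.

By (6), the members of $P_{A+H}\setminus P_A$ lie in $E'$, and they are below $H$. Their product therefore divides $q$, and the quotient has degree at most $p_{A+H}$. By (c), none of these factors vanishes at a point of $M_{A+H}$. So the quotient vanishes on $M_{A+H}$, and by (a) it vanishes on $\Lambda_{A+H}$. It is thus divisible by $H$.

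**Claim II.** *The set $Y=\bigcup_{H\in E}M_{A+H}$ is $p_A$-independent.*

For $y\in Y$, put $T_y=\{H\in E:H(y)=0\}$ and $A'=A\cup T_y$. Repeated use of (c) shows that $A'$ is admissible and that $y\in M_{A'}$. Let $V_y$ be the set of members of $E$ that are equal to or above a member of $T_y$. Since $T_y$ is an antichain, it is the set of minimal elements of $V_y$.

We shall find $Q_y\in\Pi_{p_A}$ of the form

$$Q_y=u\prod_{H\in E\setminus V_y}H,\qquad Q_y(y)\ne0,\qquad Q_y=0\ \text{ on }M_{A'}\setminus\{y\}.\tag{7}$$

If $|A'|=d$, take $u=1$. The degree bound then follows from (6).

Suppose instead that $|A'|<d$. The set $E\setminus V_y$ is the disjoint union of $P_{A'}\setminus P_A$ and $E'=E\cap E_{A'}$. By (6), $E'$ is closed downwards within $E_{A'}$.

Let $\ell$ be the Lagrange polynomial of $y$ for the set $M_{A'}$ on $\Lambda_{A'}$. For $H\in E'$ we have $H(y)\ne0$, so $\ell$ vanishes on $M_{A'+H}$ by (b). Claim I for the stage $(A',E_{A'})$ gives $\ell=u\prod_{H\in E'}H$ on $\Lambda_{A'}$. Extend $u$ to $\mathbb R^d$ without raising its degree. The resulting $Q_y$ satisfies (7), and its degree is at most $p_{A'}+|P_{A'}\setminus P_A|=p_A$.

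Now suppose that $y'\in Y$ and $Q_y(y')\ne0$. Then $T_{y'}\subset V_y$, and so $V_{y'}\subset V_y$. If these two sets are equal, then $T_{y'}=T_y$. In that case $y'\in M_{A'}$, and (7) gives $y'=y$. Thus, when $Y$ is ordered by $|V_y|$, the matrix $(Q_y(y'))$ is triangular with nonzero diagonal. This proves Claim II.

To continue the induction for $A\ne\emptyset$, extend $Y$ to a $p_A$-unisolvent set $M_A$ on $\Lambda_A$. Use only rational points at which no label outside $A$ and adjacent to $A$ vanishes. Such points are dense in $\Lambda_A$ by Lemma 2.1, so the extension is possible. Make the choice once for each class modulo $L\mathbb Z^d$, and translate it. Properties (a) and (b) hold by construction.

Under the hypothesis of (c), $y$ is not one of the added points, so $y\in M_{A+H'}$ for some $H'\in E_A$. If $H'=H$, we are done. Otherwise, (c) for $A+H'$ shows that $A+H'+H$ is admissible and that $y\in M_{A+H'+H}$. Hence $H\in E_A$, and (b) gives $y\in M_{A+H}$. This completes the induction.

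Finally, Claim II for the stage $(\emptyset,\mathcal H_\sigma)$ shows that $\bigcup_{H\in\mathcal H_\sigma}M_{\{H\}}$ is $p$-independent. Extend it, periodically in $\sigma$, to a rational unisolvent set $B_\sigma$. Put

$$Y_F=\bigcup_{H\le(F,r)}M_{\{H\}}.$$

Assertion 2 is immediate. By Claim I, a polynomial in $\Pi_p$ that vanishes on $Y_F$ is divisible by the product of the $r+1$ functions labelled $(F,0),\dots,(F,r)$. Each of these vanishes on $F$, which gives assertion 1. ∎

### The basis functions

There are finitely many nodes modulo the period. After dilating the whole construction by their common denominator, we may assume that $B_\sigma\subset\mathbb Z^d$. Let $Z$ be the union of the ridges, and let $\rho(x)=\operatorname{dist}(x,Z)$.

For $d=1$ there are no ridges. In that case we put $c_1=0$, $Z=\emptyset$, $\rho\equiv1$ and $B_{[j,j+1]}=\{j,\dots,j+p\}$.

**Lemma 2.3** *Let $p\ge c_d(r+1)$. For each sufficiently small $\eta>0$, there is a periodic $C^r$ rule of degree $p$ with stencil size at most $D+1$. It equals $\ell^{B_\sigma}$ at every $x\in\sigma$ with $\operatorname{dist}(x,\partial\sigma)>2\eta\rho(x)$. Its period, its radius and a bound on $|\phi_k|$ can be taken independent of $\eta$.*

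*Proof.* There is an $\eta_0\in(0,1)$ such that, for $x\notin Z$, all simplices meeting the ball of radius $\eta_0\rho(x)$ about $x$ contain a common facet. In particular, there are at most two of them.

This is clear for $d=1$. For $d\ge2$, if $t$ is the second smallest barycentric coordinate of $x$, then $\rho(x)\le Ct$. Hence $d$ of the piecewise linear hat functions of the triangulation are at least $\rho(x)/C$ at $x$. They are uniformly Lipschitz, so they stay positive on the ball if $\eta_0$ is small. Every simplex meeting the ball then contains their $d$ vertices.

Let $\zeta\ge0$ be smooth, supported in the unit ball, and equal to $1$ on the ball of radius $1/2$. For $2\eta<\eta_0$ and $x\notin Z$, put

$$a_\sigma(x)=\int_\sigma\zeta\Big(\frac{x-y}{\eta\rho(y)}\Big)\frac{dy}{(\eta\rho(y))^d},\qquad \chi_\sigma=\frac{a_\sigma}{\sum_{\sigma'}a_{\sigma'}}.$$

Where the integrand is nonzero, $\frac23\rho(x)\le\rho(y)\le2\rho(x)$. The points with $|x-y|\le\eta\rho(x)/3$ give a positive lower bound for the denominator. Thus $(\chi_\sigma)$ is a smooth partition of unity off $Z$, with

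$$|\partial^\mu\chi_\sigma|\le C_{\mu,\eta}\,\rho^{-|\mu|},\tag{8}$$

and $\chi_\sigma(x)=0$ if $\operatorname{dist}(x,\sigma)>2\eta\rho(x)$.

For each pair of simplices with a common facet, choose periodically an ordering $(\sigma,\sigma')$ and a blend (4). Define $\phi(x)$ by the following procedure.

1. If $x\in Z$, set $\phi(x)=\ell^{B_\sigma}(x)$ for any $\sigma$ containing $x$.
2. If $\chi_\sigma(x)=1$ for some $\sigma$, set $\phi(x)=\ell^{B_\sigma}(x)$.
3. Otherwise exactly two functions $\chi_\sigma,\chi_{\sigma'}$ are nonzero at $x$. Set $\phi(x)=\ell^{B_\sigma,B_{\sigma'}}(x,\chi_{\sigma'}(x))$.

The second formula is a special case of the third, so $\phi$ is smooth off $Z$. Every value $\phi(x)$ is a convex combination of vectors $\ell^B(x)$. Modulo the period, the sets $B$ come from a finite list that does not depend on $\eta$. This gives all the assertions except smoothness on $Z$.

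If unisolvent sets $B$ and $B'$ both contain $Y_F$, then every component of $\ell^B-\ell^{B'}$ vanishes on $Y_F$. By Lemma 2.2, its derivatives up to order $r$ vanish on $F$. In particular, step 1 is unambiguous.

Fix $z\in Z$ and a simplex $\sigma_0\ni z$, and let $f=\phi-\ell^{B_{\sigma_0}}$. For $x\notin Z$ close to $z$, a ridge $F$ nearest to $x$ contains $z$, and so do the simplices used near $x$. Hence $Y_F$ is contained in $B_{\sigma_0}$ and in every set occurring in the blend. Taylor's formula at the nearest point of $F$, together with (8) and Leibniz's rule, gives

$$|\partial^\mu f(x)|\le C\rho(x)^{r+1-|\mu|},\qquad|\mu|\le r.$$

Also $f=0$ on $Z$ near $z$. Extend these derivatives by zero on $Z$. They are continuous, and those of order less than $r$ are $O(\rho^2)$, so they are differentiable on $Z$ with derivative zero. Therefore $f$ is $C^r$ near $z$. ∎

## 3 Analysis of Stencil Size and Discretization Errors

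As in [13], the I.M.S.D.E. of the derivative with multi-index $\nu$ is

$$\mathcal M^{(\nu)}=\int s^{2\nu}\widetilde K(hs)^2\,\mathbb E|\gamma_N(s)-\gamma_N^*(s)|^2\,ds.$$

For a periodic rule of degree $p$, let a bar denote the mean in $x$ over a period cell, and put

$$m(x,s)=\frac1{(p+1)!}\sum_k\phi_k(x)\,\big(s\cdot(k-x)\big)^{p+1},\qquad \lambda_\phi(s)=\overline{(m-\overline m)^2}.\tag{9}$$

The following routine extension of Lemma 3.5 of [13] identifies the error constant.

**Lemma 3.1** *Let $\phi$ be a periodic rule of degree $p$, and take $\beta(\theta)=1-i^{p+1}\overline m(\theta)$. For any density $g$ and fixed $N$ and $h$, as $\delta\to0$,*

$$\mathcal M^{(\nu)}=\frac{\delta^{2p+2}}N\Big(\int s^{2\nu}\widetilde K(hs)^2\lambda_\phi(s)\,ds+o(1)\Big).$$

*Proof.* Put $e(x,\theta)=\beta(\theta)\sum_k\phi_k(x)e^{i\theta\cdot(k-x)}-1$. By (3) and Taylor's formula, $|e(x,\theta)|\le C|\theta|^{p+1}$ for all $\theta$. Moreover $e=i^{p+1}(m-\overline m)+O(|\theta|^{p+2})$ as $\theta\to0$, uniformly in $x$. Independence gives

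$$\mathbb E|\gamma_N^*-\gamma_N|^2=\frac1N\,\mathbb E|e(X_1/\delta,\delta s)|^2+\frac{N-1}N\,\big|\mathbb E\,e^{is\cdot X_1}e(X_1/\delta,\delta s)\big|^2 .$$

For integrable $f$ and bounded periodic $u$, the Riemann–Lebesgue–Fejér lemma states that $\int f(y)u(y/\delta)\,dy\to\overline u\int f$. After division by $\delta^{2p+2}$, the first term above therefore tends to $\lambda_\phi(s)/N$ and the second tends to zero. Dominated convergence completes the proof. ∎

For the three rules of [13], formula (9) gives $s^2/12$, $s^4/720$ and $2s^6/945$. The lower bound that follows does not assume periodicity.

**Lemma 3.2** *A differentiable rule of degree $p$ has stencil size at least $D+1$.*

*Proof.* A Lagrange polynomial $\ell^B_k$ with $k\in B$ has no repeated factor. Indeed, suppose that $\ell_k^B=f^2u$ with $f$ nonconstant. Then $fu$ vanishes on $B\setminus\{k\}$, so it is a constant multiple of $\ell^B_k$. This is impossible, because $fu$ is nonzero and has lower degree.

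Suppose that the stencil size is at most $D$. Take a ball of radius $2R+1$, and consider the finitely many grid points within distance $R$ of it. For each set $I$ of at most $D$ of these points that is not unisolvent, choose a nonzero $q_I\in\Pi_p$ vanishing on $I$. If $I$ is the stencil at $x$, then $q_I(x)=0$ by (3).

Choose a segment in the ball, of length greater than $2R$, on a generic line. On this line no $q_I$ vanishes identically. The finitely many relevant Lagrange polynomials are square-free, so their restrictions to the line are nonzero and have only simple roots.

Except at finitely many points of the segment, the stencil is a unisolvent set $B$, and then $\phi=\ell^B$ by (3). By continuity, $B$ is constant between consecutive exceptional points. The stencils near the two ends are disjoint, so at some point the stencil changes from $B$ to $B'\ne B$.

For $k\in B\setminus B'$, the function $\phi_k$ equals $\ell^B_k$ on one side of that point and zero on the other. Differentiability forces a multiple root of $\ell_k^B$, which is a contradiction. ∎

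We can now prove the main result.

**Theorem 3.3** *Let $d\ge1$, $r\ge1$ and $p\ge c_d(r+1)$.*

1. *The least stencil size of a $C^r$ rule of degree $p$ is exactly $\binom{p+d}{d}+1$.*
2. *Let $\psi$ be any finite element rule of degree $p$, and let $\varepsilon>0$. The minimum is attained by a periodic rule $\phi$ that coincides with $\psi$ outside a fraction $\varepsilon$ of each period cell and satisfies $|\lambda_\phi(s)-\lambda_\psi(s)|\le\varepsilon|s|^{2p+2}$.*

*Proof.* Part 1 follows from Lemmas 2.3 and 3.2.

For part 2, start from the rule of Lemma 2.3, and pass to a period that it shares with $\psi$. As $\eta\to0$, the open sets $\{x\in\sigma:\operatorname{dist}(x,\partial\sigma)>2\eta\rho(x)\}$ exhaust almost all of a period cell. We can therefore cover all but an arbitrarily small fraction of the cell by finitely many disjoint closed cubes, on each of which $\phi=\ell^{B_\sigma}$ and $\psi=\ell^B$ for fixed $\sigma$ and $B$.

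On each such cube and its periodic translates, replace $\phi$ by $\ell^{B_\sigma,B}(x,\tau(x))$. Here $\tau$ is smooth with values in $[0,1]$, vanishes near the boundary of the cube, and equals $1$ on all but a small fraction of it. This preserves the smoothness, the degree and the bound $D+1$.

Only finitely many pairs $(B_\sigma,B)$ can occur modulo the period, and we fix one blend for each. The radius and the bound on $|\phi_k|$ then stay fixed while the fraction of the cell on which $\phi\ne\psi$ tends to zero. By (9), the coefficients of the form $\lambda_\phi$ converge to those of $\lambda_\psi$. ∎

It remains to examine the restriction on $p$ and the role of the bias factor. The factors used in [13] correct only terms of order higher than $p$. A stronger correction allows (3) to be relaxed to

$$\sum_k\phi_k(x)q(k)=(\mathcal Lq)(x),\qquad q\in\Pi_p,\tag{10}$$

where $\mathcal L=b(\partial)$ for a real polynomial $b$ with $b(0)=1$. The resulting bias is removed by taking $\beta(\theta)=1/b(i\theta)+O(|\theta|^{p+1})$. We say that such a rule has *adjusted degree $p$*. B-splines and box splines are of this kind ([3]). The operator $\mathcal L$ is invertible on $\Pi_p$ and preserves degrees.

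**Lemma 3.4** *A $C^p$ rule of adjusted degree $p$ has stencil size at least $D+d$.*

*Proof.* Let $u_k=\sum_{|\mu|\le p}|\partial^\mu\phi_k|$ and $J(x)=\{k:u_k(x)>0\}$. If $q\in\Pi_p$ vanishes on $J(x)$, then all derivatives of $\mathcal Lq$ vanish at $x$, so $q=0$. Hence $|J(x)|\ge D$.

Choose a direction in which the lowest nonzero Taylor term at $x$ of each $\phi_k$, $k\in J(x)$, does not vanish. All these functions are nonzero at nearby points in that direction. Thus $|J(x)|$ is at most the stencil size.

For finite sets $I$ with $|I|\ge D$, let

$$W_I=\Big\{x:\min_{k\in I}u_k(x)>\max_{k\notin I}u_k(x)\Big\}.$$

These sets are open, locally finite in number, and of diameter at most $2R$. They cover space, because $x\in W_{J(x)}$.

Lebesgue's covering theorem ([9]) states that if no member of a finite open cover of a $d$-cube meets two opposite faces, then some point lies in $d+1$ members. Applying it to a large cube gives a point $x$ in $d+1$ of the sets $W_I$. The corresponding sets $I$ are nested subsets of $J(x)$, so $|J(x)|\ge D+d$. ∎

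For $d\ge2$, the threshold on $p$ in Theorem 3.3 must therefore exceed $r$. Its linear growth in $r$ is of the correct order.

On the line, bias adjustment does save the extra point, since the B-spline of degree $p$ is $C^{p-1}$ and has stencil size $D=p+1$. This has no analogue in higher dimensions.

**Theorem 3.5** *Let $d\ge2$ and $p\ge2$. A $C^{p-1}$ rule of adjusted degree $p$ has stencil size at least $D+1$.*

*Proof.* Suppose that the stencil size is at most $D$. Fix $k_0$ with $\phi_{k_0}\not\equiv0$, and work in an open ball containing its support. As in Lemma 3.2, off the zero sets of finitely many nonzero polynomials $\mathcal Lq_I$, the stencil is a locally constant unisolvent set $B$, and $\phi=\mathcal L\ell^B$.

Suppose that the closures of the regions belonging to $B$ and $B'\ne B$ meet, and take $k\in B\setminus B'$. On their intersection, the nonzero polynomial $\mathcal L\ell_k^B$ vanishes with all its derivatives of order less than $p$. It therefore has degree $p$, and one of these derivatives is a nonconstant affine function. So the intersection lies in a hyperplane.

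Consequently there is a finite hyperplane arrangement such that $\phi=\mathcal L\ell^B$ on each chamber, for a single $B$. Across a wall $t=0$, the polynomial representing $\phi_{k_0}$ changes by a constant multiple of $t^p$.

Take a generic two-dimensional plane through a chamber on which $\phi_{k_0}\not\equiv0$. Such chambers cut finitely many bounded polygons from this plane. Put the origin at a vertex of the convex hull of these polygons. By genericity, the hyperplanes through the origin meet the plane in distinct lines and have an intersection of codimension two. In suitable linear coordinates $t_1,\dots,t_d$, their equations involve only $t_1$ and $t_2$.

Go once around the origin within the plane. The jumps of the polynomial representing $\phi_{k_0}$ sum to zero, and they are not all zero. The nonzero jumps occur within an angle smaller than $\pi$, so they occur on distinct lines. The $p$-th powers of at most $p+1$ pairwise nonproportional binary linear forms are linearly independent. Hence, by this familiar count for bivariate splines, the jumps span all forms of degree $p$ in $t_1,t_2$.

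Let $J$ be the set of $k$ for which some derivative of $\phi_k$ of order less than $p$ is nonzero at the origin. It has two properties.

- **(i)** *No nonzero $q\in\Pi_{p-1}$ vanishes on $J$.* Otherwise, by (10), all derivatives of $\mathcal Lq$ would vanish at the origin.
- **(ii)** *$\mathcal L^{-1}f$ vanishes on $J$ for every form $f$ of degree $p$ in $t_1,t_2$.* Indeed, $k_0\notin J$, and $J\subset B$ for each chamber at the origin. So each $\ell^B_{k_0}$ vanishes on $J$, and the jumps are differences of the polynomials $\mathcal L\ell^B_{k_0}$.

Compose $\mathcal L^{-1}$ with a translation that removes its first-order term, and translate $J$ accordingly. Properties (i) and (ii) then hold with $\mathcal L^{-1}$ replaced by

$$\mathcal L'=1+\tfrac12\sum_{i,j}c_{ij}\partial_i\partial_j+(\text{higher-order terms}),\qquad c_{ij}=c_{ji}.$$

The polynomial $t_2\,\mathcal L'(t_1^p)-t_1\,\mathcal L'(t_1^{p-1}t_2)$ vanishes on $J$ and has degree at most $p-1$. Its part of degree $p-1$ is

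$$(p-1)\,t_1^{p-2}(c_{11}t_2-c_{12}t_1).$$

By (i), $c_{11}=0$. Thus $\mathcal L'(t_1^p)$ is a monic polynomial in $t_1$ with no terms of degree $p-1$ or $p-2$. The squares of its roots sum to zero, so it has fewer than $p$ distinct real roots.

By (ii), $t_1$ takes fewer than $p$ values on $J$. The product of the corresponding linear factors contradicts (i). ∎

The Zwart–Powell element is a $C^1$ planar box spline of adjusted degree $2$ with stencil size $7$ ([3], [11]). By Theorem 3.5, no $C^1$ planar rule of adjusted degree $2$ has a smaller stencil, whether or not it is periodic or piecewise polynomial.

## 4 Application to Projection Pursuit

In projection pursuit the data have the form $X_i=\boldsymbol\alpha^T U_i$, where the $U_i$ are fixed and the matrix $\boldsymbol\alpha$ has $d$ columns. For a compact integration window $\Omega$, consider the entropy index

$$S(\boldsymbol\alpha)=-\int_\Omega g_N\log g_N\,dy .$$

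Let $S^*$ be the same index computed from $g_N^*$ with $\beta=1$.

**Lemma 4.1** *Let $\phi$ be a periodic $C^r$ rule of degree $p\ge r$. Fix the $U_i$, $h$ and $\Omega$, and let $\boldsymbol\alpha$ range over a bounded open set. For small $\delta$, the index $S^*$ is well defined and $C^r$. Its derivatives of order $j\le r$ differ from those of $S$ by $O(\delta^{p+1-j})$, uniformly.*

*Proof.* Let $f(X)=h^{-d}K((y-X)/h)$, and let $T$ be its Taylor polynomial of degree $p$ at $X_0$. By (3), for $|\mu|\le r$,

$$\partial_X^\mu\Big[\sum_k\phi_k(X/\delta)f(\delta k)-f(X)\Big]_{X=X_0}=\delta^{-|\mu|}\sum_k(\partial^\mu\phi_k)(X_0/\delta)\,(f-T)(\delta k).$$

The right side is $O(\delta^{p+1-|\mu|})$, uniformly in $X_0$ and $y$. Since $g_N$ has a uniform positive lower bound on $\Omega$, so does $g_N^*$ for small $\delta$. The chain rule gives the result. ∎

Natarajan checks consistency with the test of Averbukh, Figueroa and Schlick ([1]), in which the ratio of the first-order Taylor remainders at steps $2\epsilon$ and $\epsilon$ should tend to $4$. In his Table 1, where the gradient is interpolated separately, the ratio falls away from $4$ at small steps even for quadratic elements.

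Suppose instead that we use a rule from Theorem 3.3, with $p\ge r\ge2$, and obtain the gradient by differentiating the weights. Then $S^*$ is $C^2$. In exact arithmetic, the ratio tends to $4$ in every direction in which the second derivative of $S^*$ is nonzero. By the Taylor argument in Lemma 3.4, the weights and all their derivatives up to order $r$ together involve at most $D+1$ grid points per observation.

Conversely, translates of the Gaussian kernel are linearly independent. Lemma 3.2 therefore shows that no rule of degree $p$ with $D$ points makes $g_N^*$ differentiable in the data everywhere.

## 5 Summary Remarks

For $r\ge1$ and $p\ge c_d(r+1)$, a finite element discretization of degree $p$ can be made $C^r$ with one additional grid point per observation, in any dimension. The additional point is necessary, and the change in the asymptotic I.M.S.D.E. constant can be made arbitrarily small.

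The construction establishes what is possible and has not been tuned for computation. It gives $c_2=7$, but $c_d$ grows rapidly with $d$. The weights may be negative, their supports may be wide, and our bounds on their derivatives deteriorate as $\varepsilon\to0$ in Theorem 3.3.

Two questions remain open for $d\ge2$. The first is the least stencil size in the range $1\le r<p<c_d(r+1)$. The second is whether the stronger bias adjustment (10) can save the last point when $1\le r\le p-2$.
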